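\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Social choice under equality constraints]{An elementary proof of the Crespo--S\'anchez-Gabites theorem on social choice under equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let a nonempty bounded set of alternatives in $\mathbb{R}^n$ be defined by $m<n$ equality constraints. Assume that the first $m-1$ are smooth and define a connected set $Y$ on which their gradients are independent, and that the last one is continuous. If some number $k\geq 2$ of agents can aggregate their choices continuously, anonymously and unanimously, then the last constraint is set at its global maximum or minimum over $Y$. Crespo and S\'anchez-Gabites proved this for bounded $Y$ and a smooth last constraint with finitely many critical values on $Y$. We give a short proof that needs neither restriction and uses no homology or homotopy groups. An aggregation rule on an intermediate level would produce a compact orientable manifold on which a cyclic permutation of prime order has exactly one fixed point, and a count of zeros excludes this.
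\end{abstract}

\maketitle

\section{Introduction}

In the \emph{topological social choice problem} each of several agents names a point in a set of alternatives $X$, and one looks for a rule that turns these points into a single point of $X$. The rule must be continuous, must treat the agents alike, and must respect their choice when they all agree.

Such rules were studied under the name of \emph{means} by Aumann \cite{aumann} and Eckmann \cite{eckmann}, and entered Economics through the work of Chichilnisky \cite{chichilnisky}. Chichilnisky and Heal \cite{chiheal} showed that a parafinite CW complex carries a rule for every number of agents exactly when its components are contractible. For finite complexes a rule for a single number $k\geq2$ of agents already forces contractibility; see Eckmann, Ganea and Hilton \cite{egh} and Weinberger \cite{weinberger}.

Crespo and S\'anchez-Gabites \cite{csg} considered sets of the form
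\begin{equation}\label{eq:X}
X=\{p\in\mathbb{R}^n : g_1(p)=c_1,\ \ldots,\ g_m(p)=c_m\},\qquad m<n,
\end{equation}
which need not be CW complexes. Write $Y$ for the set defined by the first $m-1$ constraints, and suppose that these are smooth with independent gradients on $Y$. The main theorem of \cite{csg} is contained in the following statement.
\smallskip

{\bf Theorem A.} \emph{Let $X$ be nonempty and bounded, $Y$ connected and $g_m$ continuous. If there is a rule over $X$ for some number $k\geq2$ of agents, then $c_m$ is the global maximum or the global minimum of $g_m$ on $Y$.}
\smallskip

In the terminology of \cite{csg}, \emph{optimal design} is necessary. That paper also assumes that $Y$ is bounded and that $g_m$ is smooth with finitely many critical values on $Y$. Its proof, the only one we know of in the literature, treats regular and critical levels separately. Both cases rest on the Chichilnisky--Heal theorem, the triangulability of manifolds, and Poincar\'e or Lefschetz duality. The critical case further requires an extension theorem on a symmetric product, the analysis of a gradient flow, and a version of the Chichilnisky--Heal theorem up to homotopy.

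The proof given here has one case and uses none of these tools. Suppose that $c_m$ is not optimal. We smooth the rule, replace $X$ by a nearby hypersurface $M$, and draw a path that crosses $M$ once. The profiles in $M^k$ whose outcome lies on the path give a compact manifold, and only one of them is unanimous. So the cyclic permutation of the agents has exactly one fixed point on that manifold. We may take $k$ prime, and then counting the zeros of a map modulo $k$ shows that this is impossible. The background needed is polynomial approximation and a first course in differential topology.

Several ingredients have antecedents. The idea of extending the rule to a neighbourhood of $X$ comes from \cite[Lemma 8]{csg}, although we construct our substitute differently. The impossibility of a single fixed point is a classical result of Conner and Floyd \cite{connerfloyd} and Atiyah and Bott \cite{atiyahbott}. We prove the case we need, using the equivariant perturbation familiar from proofs of Borsuk's theorem such as \cite{gromes}. Level sets of aggregation rules appear in the work of Saari \cite{saari}. Finally, Sigmon \cite{sigmon} proved acyclicity theorems for the \v{C}ech cohomology of compact spaces with a mean. Together with Alexander duality for arbitrary compact sets, results of that kind offer a specialist another route to Theorem A. We therefore do not claim that the weaker hypotheses are out of reach of known methods. Our contribution is the reduction to a single fixed point, which makes that machinery unnecessary.

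For completeness we also give a brief proof of the generic converse obtained in \cite{csg}.
\smallskip

{\bf Theorem B.} \emph{Let $Y$ be nonempty and bounded. For an open and dense set of smooth functions $g_m$, choosing $c_m$ to be a global optimum of $g_m$ on $Y$ yields a set $X$ with a rule for every number of agents.}
\smallskip

Section \ref{sec:statements} fixes the definitions and states Theorems A and B formally, as Theorems \ref{thm:main} and \ref{thm:generic}. They are proved in Sections \ref{sec:necessity} and \ref{sec:sufficiency}. The two lemmas used in Section \ref{sec:necessity} are proved in Appendices A and B.

\section{Formal statement of results}\label{sec:statements}

\subsection{The model}
A map $F$ of $k$ variables is \emph{anonymous} and \emph{unanimous} when it satisfies, respectively,
\begin{itemize}
\item[(A)] $F(p_{\tau(1)},\ldots,p_{\tau(k)})=F(p_1,\ldots,p_k)$ for every permutation $\tau$;
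\item[(U)] $F(p,\ldots,p)=p$ for every $p$.
\end{itemize}
A \emph{social choice function} (SCF) for $k$ agents over $X$ is a continuous map $F:X^k\to X$ with both properties.

If $\ell$ is a prime factor of $k$, then repeating each of $\ell$ arguments $k/\ell$ times turns an SCF for $k$ agents into one for $\ell$ agents. To exclude every $k\geq2$ it is therefore enough to exclude prime $k$.

\subsection{The results}
Let $X$ be as in \eqref{eq:X}, with $m<n$, and let
\[
Y=\{p\in\mathbb{R}^n : g_1(p)=c_1,\ \ldots,\ g_{m-1}(p)=c_{m-1}\}.
\]
A family of constraints satisfies the \emph{constraint qualifications} if its functions are smooth and their gradients are linearly independent at every point of the set that the family defines. We begin with the regular case, \cite[Proposition 1]{csg}, which will serve to illustrate the method.

\begin{proposition}\label{prop:regular}
Suppose that $m<n$, that $X$ is nonempty and bounded, and that the $m$ constraints satisfy the constraint qualifications. Then there is no SCF over $X$ for any $k\geq2$.
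\end{proposition}

The main theorem asks for no regularity of the last constraint beyond continuity.

\begin{theorem}\label{thm:main}
Suppose that $m<n$, that $X$ is nonempty and bounded, and that $Y$ is connected. Let the first $m-1$ constraints satisfy the constraint qualifications and let $g_m$ be continuous. If there is an SCF over $X$ for some $k\geq2$, then $c_m$ is the global maximum or the global minimum of $g_m|_Y$.
\end{theorem}

This contains \cite[Theorem 2]{csg}, where $X\neq\emptyset$ is a standing assumption. The converse below is \cite[Theorem 3]{csg}.

\begin{theorem}\label{thm:generic}
Suppose that $m<n$, that $Y$ is nonempty and bounded, and that the first $m-1$ constraints satisfy the constraint qualifications. Then some set $\mathcal{M}\subseteq\mathcal{C}^\infty(\mathbb{R}^n,\mathbb{R})$, open and dense in the strong $\mathcal{C}^2$ topology, has the following property: if $g_m\in\mathcal{M}$ and $c_m$ is a global optimum of $g_m|_Y$, there is an SCF over $X$ for every $k$.
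\end{theorem}

\section{Optimal design is necessary (proof of Theorem \ref{thm:main})}\label{sec:necessity}

All manifolds are smooth and have no boundary. We use two lemmas. The first supplies the contradiction, and the second lets us work with a smooth rule.

\begin{lemma}\label{lem:fixed}
Let $k$ be prime and let $\sigma$ be an orthogonal linear map of $\mathbb{R}^N$ with $\sigma^k={\rm id}$. Let $Z\subseteq\mathbb{R}^N$ be a compact orientable manifold of positive dimension with $\sigma(Z)=Z$. Then $\sigma$ does not have exactly one fixed point in $Z$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $X\subseteq O\subseteq\mathbb{R}^n$ with $X$ compact and $O$ open, and suppose that there is an SCF for $k$ agents over $X$. Then there are a bounded open set $U\supseteq X$ and an anonymous, unanimous polynomial map $P:(\mathbb{R}^n)^k\to\mathbb{R}^n$ such that $P(U^k)\subseteq O$.
\end{lemma}

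\subsection{Textbook facts}
Besides the Weierstrass approximation theorem, Sard's theorem and smooth cutoff functions, we rely on the following; see \cite[Chapters 1--3]{gp} and \cite[\S5]{milnor}.
\begin{itemize}
\item[(a)] \emph{Tubular neighbourhoods.} A manifold $Y\subseteq\mathbb{R}^n$ has an open neighbourhood $T$ with a smooth retraction $r:T\to Y$ that is a submersion. A compact component $M$ of a regular level set of a real function on $Y$ has arbitrarily thin collars $M\times(-1,1)$ in $Y$, with $M=M\times\{0\}$.
\item[(b)] \emph{Preimages.} If $f:A\to B$ is transverse to a submanifold $C$, then $f^{-1}(C)$ is a submanifold with the same codimension as $C$. It is orientable when $A$, $B$ and $C$ are.
\item[(c)] \emph{Transversality.} If $\Phi:A\times S\to B$ is transverse to $C$, then so is $\Phi(\cdot,s)$ for almost every $s\in S$.
\item[(d)] \emph{Degree.} Let $f$ be a smooth map from a compact oriented manifold to a connected oriented manifold of the same dimension. The sum of the signs of $\det df$ over the preimage of a regular value does not depend on that value.
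\end{itemize}

Call a smooth path $\gamma:[0,1]\to Y$ \emph{transverse} to a smooth map $G:K\to Y$ if the map $(x,t)\mapsto(G(x),\gamma(t))$ on $K\times(0,1)$ is transverse to the diagonal of $Y\times Y$. When $G$ is an inclusion this is the usual notion. For small $v\in\mathbb{R}^n$, the path $\gamma_v(t)=r(\gamma(t)+t(1-t)v)$ is a submersion in $v$ at each $t\in(0,1)$. Hence (c) gives:
\begin{itemize}
\item[(e)] \emph{General position.} A smooth path can be made transverse to $G$ by an arbitrarily $\mathcal{C}^1$-small perturbation that fixes its endpoints.
\end{itemize}

\subsection{Outline of the argument}
The idea is already visible in the regular case.

\begin{proof}[Proof of Proposition \ref{prop:regular}]
By (b), $X$ is a compact orientable manifold of dimension $n-m$. Suppose it has an SCF for a prime number $k$ of agents. Take a retraction $r:O\to X$ from (a) and a map $P$ from Lemma \ref{lem:smooth}, and let $q$ be a regular value of $r\circ P:X^k\to X$. The preimage $Z$ of $q$ is a compact orientable manifold of dimension $(k-1)(n-m)>0$. By (A) it is invariant under the cyclic permutation of the agents, and by (U) the only fixed point in $Z$ is $(q,\ldots,q)$. This contradicts Lemma \ref{lem:fixed}.
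\end{proof}

In general we can retract onto $Y$ but not onto $X$. We shall let the agents choose from a hypersurface of $Y$ close to $X$, while the outcome ranges over $Y$. The outcome then has one extra dimension, and we compensate by using a path in place of the point $q$.

\subsection{The proof of Theorem \ref{thm:main}}
We may assume that $k$ is prime. Put $d=n-m\geq1$, so that $Y$ is an orientable manifold of dimension $d+1$. Suppose that $c_m$ is not a global optimum. Since $X\neq\emptyset$, there are $a,b\in Y$ with
\[
g_m(a)<c_m<g_m(b).
\]
Take $r:T\to Y$ as in (a), and apply Lemma \ref{lem:smooth} with $O=r^{-1}(Y\setminus\{a,b\})$ to obtain $U$ and $P$. Unanimity gives $U\subseteq O$, so $a,b\notin U$.
\smallskip

{\it Step 1: a hypersurface near $X$.} The sets
\[
\{p\in Y\setminus U: g_m(p)\leq c_m\}\quad\text{and}\quad\{p\in Y\setminus U: g_m(p)\geq c_m\}
\]
are closed, and they are disjoint because $X\subseteq U$. Choose a smooth function $\theta:Y\to\mathbb{R}$ equal to $0$ on the first and to $1$ on the second. Let $L=\theta^{-1}(u)$ for a regular value $u\in(0,1)$. Then $L$ is closed in $\mathbb{R}^n$ and contained in $U$, so it is a compact orientable manifold of dimension $d$. Every path in $Y$ from $a$ to $b$ meets $L$, since $\theta(a)=0$ and $\theta(b)=1$.
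\smallskip

{\it Step 2: a path that crosses once.} Since $Y$ is connected, (e) provides smooth paths from $a$ to $b$ that are transverse to $L$. Choose one, $\gamma$, for which the finite set $\gamma^{-1}(L)$ has the fewest elements, and let $M$ be a component of $L$ that $\gamma$ meets.

Then $\gamma$ crosses $M$ exactly once. Otherwise, take a collar $M\times(-1,1)$ that misses $L\setminus M$, and cut $\gamma$ just before its first and just after its last crossing of $M$. Because $M$ is connected, the two cut points can be joined inside the collar by moving first in the factor $M$ and then in the factor $(-1,1)$. This detour crosses $L$ at most once, and transversally. Its corners lie off $L$, and smoothing them gives a path with fewer crossings than $\gamma$.
\smallskip

{\it Step 3: a single fixed point.} The map
\[
G=r\circ P:M^k\longrightarrow Y
\]
is smooth, anonymous and unanimous, and it omits $a$ and $b$. By (e) we may assume that $\gamma$ is transverse to $G$. The perturbed path still meets the compact hypersurface $M$ exactly once, because having a single transverse crossing is a $\mathcal{C}^1$-open condition. Set
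\[
Z=\{(p_1,\ldots,p_k,t)\in M^k\times[0,1] : G(p_1,\ldots,p_k)=\gamma(t)\}.
\]
This set is compact, and it has no point with $t=0$ or $t=1$ since $G$ omits $a$ and $b$. By (b) it is an orientable manifold of dimension
\[
(kd+1)-(d+1)=(k-1)d>0.
\]
By anonymity, $Z$ is invariant under the orthogonal map
\[
\sigma(p_1,\ldots,p_k,t)=(p_2,\ldots,p_k,p_1,t)
\]
of $\mathbb{R}^{nk+1}$. By unanimity, the fixed points of $\sigma$ in $Z$ are the points $(p,\ldots,p,t)$ with $p=\gamma(t)\in M$. There is exactly one of these, which contradicts Lemma \ref{lem:fixed}. \qed

\section{Optimal design is generically sufficient (proof of Theorem \ref{thm:generic})}\label{sec:sufficiency}

Here $Y$ is a compact manifold of positive dimension. Let $\mathcal{M}$ consist of the smooth functions $g$ for which $g|_Y$ has a unique global maximizer and a unique global minimizer, both with definite Hessian. If $g_m\in\mathcal{M}$ and $c_m$ is optimal, then $X$ is a point and the constant map is an SCF. Two properties of $\mathcal{M}$ remain to be checked.
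\smallskip

(1) Openness. Let $g\in\mathcal{M}$ have maximizer $b$. Choose a closed coordinate ball $B\subseteq Y$ centred at $b$ on which the coordinate Hessian of $g$ is negative definite. By compactness, $g(b)>\sup_{Y\setminus B}g$. Both conditions survive a $\mathcal{C}^2$-small perturbation. The perturbed function therefore attains its maximum only in $B$, where it is strictly concave, so its maximizer is unique and has definite Hessian. The same argument applies to the minimum.
\smallskip

(2) Density. Given any smooth $g$, choose a minimizer $a$ and a maximizer $b\neq a$ of $g|_Y$. The function
\[
h(p)=\frac{|p-a|^2}{|p-a|^2+|p-b|^2}
\]
attains its minimum on $\mathbb{R}^n$ only at $a$ and its maximum only at $b$, with definite Hessian at both points. Let $\chi$ be smooth, compactly supported and equal to $1$ on $Y$. Then $g+\epsilon\chi h\in\mathcal{M}$ for every $\epsilon>0$, and these functions tend to $g$ as $\epsilon\to0$. \qed

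\section{Appendix A: proof of Lemma \ref{lem:fixed}}

Suppose that $\sigma$ has exactly one fixed point in $Z$. Translation by a fixed vector commutes with $\sigma$, so we may take that point to be $0$. Replacing $Z$ by the component of $0$, we may also assume that $Z$ is connected. Orient $Z$, and with it the tangent space $E=T_0Z\subseteq\mathbb{R}^N$. Since $\sigma(E)=E$, the orthogonal projection $\pi:\mathbb{R}^N\to E$ commutes with $\sigma$.

Let $H$ be the finite-dimensional space of polynomial maps $h:\mathbb{R}^N\to E$ of degree at most $2k$ with $h(0)=0$. For $h\in H$ define $f_h:Z\to E$ by
\[
f_h(z)=\pi(z)+\sum_{j=0}^{k-1}\sigma^{-j}h(\sigma^jz).
\]
Then $f_h(0)=0$ and $f_h\circ\sigma=\sigma\circ f_h$.

Let $z\in Z\setminus\{0\}$. As $k$ is prime, the points $0,z,\sigma z,\ldots,\sigma^{k-1}z$ are distinct. The polynomial $q(x)=|x|^2\prod_{j=1}^{k-1}|x-\sigma^jz|^2$ vanishes at all of them except $z$. Adding $qe$ to $h$, with $e\in E$, thus adds $q(z)e$ to $f_h(z)$. It follows that $(z,h)\mapsto f_h(z)$ is a submersion on $(Z\setminus\{0\})\times H$. By (c) we may choose $h$ so that $0$ is a regular value of $f=f_h$ on $Z\setminus\{0\}$. We take $h$ so small that $df_0$, which is close to ${\rm id}_E$, has positive determinant.

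Now count the zeros of $f$ with signs. Since $Z$ is compact and $\dim E>0$, the map $f$ is not onto, so by (d) the total is $0$. The origin contributes $1$. The other zeros fall into orbits of $k$ points, and the sign is constant on each orbit. Indeed, $df_{\sigma z}\circ\sigma=\sigma\circ df_z$, and because $Z$ is connected, $\sigma|_Z$ preserves or reverses orientation everywhere according as its derivative $\sigma|_E$ at $0$ does. Hence $0\equiv1\pmod k$, which is absurd. \qed

\section{Appendix B: proof of Lemma \ref{lem:smooth}}

Let $F$ be the SCF, and choose $\epsilon>0$ so that $O$ contains the $2\epsilon$-neighbourhood of $X$. By the Weierstrass theorem there is a polynomial map $Q$ with $|Q-F|<\epsilon$ on $X^k$. Averaging over all permutations of the arguments makes $Q$ anonymous and preserves this bound. Put
\[
P(p_1,\ldots,p_k)=Q(p_1,\ldots,p_k)+\frac1k\sum_{i=1}^k\bigl(p_i-Q(p_i,\ldots,p_i)\bigr).
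\]
This map is anonymous and unanimous on all of $(\mathbb{R}^n)^k$. On $X^k$ each term of the sum has norm less than $\epsilon$, because $F$ is unanimous. Thus $|P-F|<2\epsilon$ there, and $P(X^k)\subseteq O$. By compactness, $P(U^k)\subseteq O$ when $U$ is the open $\delta$-neighbourhood of $X$ and $\delta>0$ is small enough. \qed

\section{Concluding remarks}

In the proof of Theorem \ref{thm:main}, the last constraint serves only to make $X$ a closed set that separates $a$ from $b$ in $Y$. Nothing is ever deformed towards $X$, so its local structure is irrelevant. This is why the distinction between regular and critical levels disappears, together with the hypothesis on critical values.

The assumption $m<n$ is used to give $Z$ positive dimension, and it cannot be dropped. An intermediate level of the height function on a circle consists of two points, and choosing the rightmost point named by some agent is an SCF over it.

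\begin{thebibliography}{99}

\bibitem{atiyahbott} M. F. Atiyah and R. Bott, \emph{A Lefschetz fixed point formula for elliptic complexes. II. Applications}, Ann. of Math. (2) \textbf{88} (1968), 451--491.

\bibitem{aumann} G. Aumann, \emph{\"Uber R\"aume mit Mittelbildungen}, Math. Ann. \textbf{119} (1943), 210--215.

\bibitem{chichilnisky} G. Chichilnisky, \emph{Social choice and the topology of spaces of preferences}, Adv. in Math. \textbf{37} (1980), 165--176.

\bibitem{chiheal} G. Chichilnisky and G. Heal, \emph{Necessary and sufficient conditions for a resolution of the social choice paradox}, J. Econom. Theory \textbf{31} (1983), 68--87.

\bibitem{connerfloyd} P. E. Conner and E. E. Floyd, \emph{Differentiable periodic maps}, Springer, 1964.

\bibitem{csg} J. A. Crespo and J. J. S\'anchez-Gabites, \emph{Solving the social choice problem under equality constraints}, arXiv:1707.06095 (2017).

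\bibitem{eckmann} B. Eckmann, \emph{R\"aume mit Mittelbildungen}, Comment. Math. Helv. \textbf{28} (1954), 329--340.

\bibitem{egh} B. Eckmann, T. Ganea and P. J. Hilton, \emph{Generalized means}, in: Studies in mathematical analysis and related topics, Stanford University Press, 1962, 82--92.

\bibitem{gromes} W. Gromes, \emph{Ein einfacher Beweis des Satzes von Borsuk}, Math. Z. \textbf{178} (1981), 399--400.

\bibitem{gp} V. Guillemin and A. Pollack, \emph{Differential topology}, Prentice-Hall, 1974.

\bibitem{milnor} J. W. Milnor, \emph{Topology from the differentiable viewpoint}, University Press of Virginia, 1965.

\bibitem{saari} D. G. Saari, \emph{Informational geometry of social choice}, Soc. Choice Welf. \textbf{14} (1997), 211--232.

\bibitem{sigmon} K. Sigmon, \emph{Acyclicity of compact means}, Michigan Math. J. \textbf{16} (1969), 111--115.

\bibitem{weinberger} S. Weinberger, \emph{On the topological social choice model}, J. Econom. Theory \textbf{115} (2004), 377--384.

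\end{thebibliography}

\end{document}
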